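# A Complexity Dichotomy for Minimum-Energy Entry Phase Selection of Spacecraft Sharing a Projected Circular Orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the analytic selection of the entry phase to a projected circular orbit (PCO) extends from one chaser to a formation. For one chaser, Lee, Cho and Oliveira obtain the minimum-energy phase from a quartic polynomial. Here $N$ chasers with Clohessy–Wiltshire dynamics and unbounded thrust enter the same PCO. A weighted sum of their energies is minimized, and a minimum separation is required on the PCO but not during the transfer. The difficulty is decided by the second harmonic of each weighted cost, which depends on the weight and arrival time but not on the initial state.

If all chasers share this harmonic, a solution within $\epsilon$ of the global optimum is found without phase sweeping, in time polynomial in the input length and $\log(1/\epsilon)$. For any two chaser types with different harmonics, the problem is NP-hard at inverse-polynomial accuracy, with initial states of polynomial magnitude. The Exponential Time Hypothesis then excludes running time $2^{o(\sqrt N)}$, while time $2^{O(\sqrt N\log N)}$ is attained for two types and such data. With a common arrival time, any two distinct weights make the problem hard, except on an explicit infinite discrete set of arrival times, where arbitrary weights are tractable.

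**Keywords:** Spacecraft formation flying; Projected circular orbit; Entry phase selection; Energy-optimal reconfiguration; Computational lower bounds

## 1. Introduction

Distributed apertures and inspection missions often place several chasers around one target. A projected circular orbit (PCO) suits this purpose because it is a free motion of the Clohessy–Wiltshire (CW) equations (Clohessy and Wiltshire, 1960; Sabol et al., 2001). Chasers on the same PCO differ only in phase. Their phases determine both the energy spent on insertion and the distances between them afterwards.

Lee et al. (2026) treated the entry phase of a single chaser as a design variable. Starting from the fixed-endpoint solution of Cho and Park (2009), they showed that the stationary phases are the roots of a quartic, so that a short candidate list contains the global optimum. When this rule is applied to several chasers independently, it may send two of them to the same phase. A separation constraint prevents this, but it splits the feasible set into $(N-1)!$ components, one for each cyclic order.

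Earlier work on formations has mostly fixed the terminal pattern. Morgan et al. (2016) assigned spacecraft to prescribed positions. Lee et al. (2007) numerically optimized the assignment together with the rotation of a circular pattern. Bhattacharjee et al. (2026) recently gave the first polynomial algorithm for joint rotation and least-squares matching of planar point sets. For identical chasers, their result covers a completely full PCO, on which the phases form a rigid regular polygon with one continuous degree of freedom. The problem studied here has $N$ continuous degrees of freedom.

Related questions arise in the scheduling of equal-length jobs. Verma and Dessouky (1998) and Diepen et al. (2005) obtained integral optimal solutions of linear relaxations for certain piecewise linear costs. For those costs, polynomially many candidate times can be listed beforehand. For smooth costs, the best position of a run of adjacent jobs depends on which jobs it contains and on their order. Koopmans (2021) records the complexity of the weighted quadratic case as unknown.

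This paper identifies exactly which collections of chaser types admit efficient global phase selection, assuming P ≠ NP. Throughout, the dynamics are the CW equations, thrust is unbounded, and separation is imposed on the final PCO only. The contributions are the following.

- **Extension to formations.** If the weighted costs share their second harmonic, as they do for equal weights and arrival times, polynomially many quartics suffice to solve the problem to any accuracy (Theorem 1). The same argument solves the quadratic scheduling problem above exactly in polynomial time (Corollary 2).
- **A lower bound in every other case.** Any two types with different second harmonics make the problem NP-hard at accuracy $N^{-23}$, with initial states of polynomial magnitude. The Exponential Time Hypothesis (ETH) excludes time $2^{o(\sqrt N)}$ (Theorem 2).
- **Near-tightness.** For two types, polynomially bounded data and inverse-polynomial accuracy, time $2^{O(\sqrt N\log N)}$ suffices (Theorem 3).
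- **A criterion on the arrival time.** One explicit scalar function decides whether unequal weights cause hardness when all chasers arrive together (Corollary 1).

Section 2 formulates the problem. Section 3 treats a common second harmonic, and Section 4 treats two different ones. Section 5 summarizes the procedure and gives numerical values, and Section 6 concludes.

## 2. System Modeling and Formation Insertion Problem

### 2.1 Relative Motion Model and Transfer Cost

In the local frame of a target with mean motion $n$, each chaser obeys

$$
\ddot x-2n\dot y-3n^2x=u_x,\qquad \ddot y+2n\dot x=u_y,\qquad \ddot z+n^2z=u_z. \tag{1}
$$

The PCO of radius $\rho$ and phase $\phi$ is the free motion

$$
\boldsymbol q(t;\phi)=\rho\left[\tfrac12\sin(nt+\phi),\ \cos(nt+\phi),\ \sin(nt+\phi)\right]^\top. \tag{2}
$$

Let $\boldsymbol\xi_P(\phi)\in\mathbb R^6$ be its state at $t=0$. The least value of $\frac12\int_0^{t_f}\|\boldsymbol u\|^2dt$ needed to join this motion at time $t_f$ from the initial state $\boldsymbol\xi_0$ is

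$$
J(\phi)=\tfrac12\|R(\boldsymbol\xi_P(\phi)-\boldsymbol\xi_0)\|^2,
$$

where $R^\top R$ is the inverse controllability Gramian referred to $t=0$ (Cho and Park, 2009; Lee et al., 2026). The matrix $R$ is invertible, so $R\boldsymbol\xi_P(\phi)=\boldsymbol a\sin\phi+\boldsymbol b\cos\phi$ with $\boldsymbol a,\boldsymbol b$ linearly independent.

Each chaser has a weight $w>0$. For example, taking $w$ to be the squared mass makes $wJ$ the energy of the thrust force. The pair $(w,t_f)$ is the *type* of the chaser. With $\boldsymbol e(\phi)=[\cos\phi,\ \sin\phi]^\top$, the weighted cost is

$$
c(\phi):=wJ(\phi)=h(\phi)-\boldsymbol p^\top\boldsymbol e(\phi)+\text{const}, \tag{3}
$$

where

$$
h(\phi)=\frac w4\left[(\|\boldsymbol b\|^2-\|\boldsymbol a\|^2)\cos2\phi+2\boldsymbol a^\top\boldsymbol b\,\sin2\phi\right],
\qquad \boldsymbol p=w\,[\boldsymbol b\ \ \boldsymbol a]^\top R\boldsymbol\xi_0 .
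$$

The *second harmonic* $h$ depends only on the type. For every type, the linear map $\boldsymbol\xi_0\mapsto\boldsymbol p$ is onto $\mathbb R^2$.

### 2.2 Problem Statement

By Eq. (2), the least distance over one period between chasers with phases $\phi$ and $\phi'$ is $2\rho|\sin((\phi-\phi')/2)|$. A keep-out distance is therefore equivalent to a lower bound $\delta$ on the circular distance between phases. Phases satisfying this bound pairwise are called *separated*. For $N\ge2$ and $0<\delta<2\pi/N$, the problem is

$$
J^\star=\min\Big\{\sum_{i=1}^N c_i(\phi_i):\ \phi_1,\dots,\phi_N\text{ separated}\Big\}. \tag{4}
$$

An *$\epsilon$-solution*, for $0<\epsilon\le1$, is an exactly separated phase vector with cost at most $J^\star+\epsilon$.

The numbers $n$, $\rho$ and a finite list of admissible arrival times are fixed. They are assumed computable to $b$ bits in time polynomial in $b$. The input consists of each chaser's arrival time, rational weight and rational initial state, together with a rational value of $\tan(\delta/2)$. Phases are returned as algebraic unit vectors $\boldsymbol e(\phi_i)$.

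Both algorithms first round the coefficients in Eq. (3) to rationals, keeping equal harmonics equal. This changes the objective uniformly by an arbitrarily small fraction of $\epsilon$, so their analysis assumes rational coefficients.

## 3. Entry Phase Selection for a Common Second Harmonic

Let $\mathcal X$ be the family of separated $N$-point subsets of the circle. For an $N$-point set $X$, let $F(X)$ be the least cost of a bijective assignment of the chasers to $X$. Then $J^\star=\min_{\mathcal X}F$.

The first lemma converts a mixture of configurations, in which each chaser is used once only on average, into a true solution. It combines the sorting operation of Sturmfels (1996) with an uncrossing argument of the kind used in the scheduling papers cited above.

**Lemma 1 (Sorting does not increase the cost).** *Suppose $h_1=\dots=h_N$, and let $X_1,\dots,X_K\in\mathcal X$. List their points, with multiplicity, as $0\le\theta_1\le\dots\le\theta_{KN}<2\pi$, and put*

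$$
Y_r=\{\theta_r,\theta_{r+K},\dots,\theta_{r+(N-1)K}\},\qquad r=1,\dots,K.
$$

*Then every $Y_r$ belongs to $\mathcal X$. Moreover, if a labeling $\ell:\{1,\dots,KN\}\to\{1,\dots,N\}$ uses each label exactly $K$ times, then*

$$
\sum_{r=1}^K F(Y_r)\le\sum_{k=1}^{KN}c_{\ell(k)}(\theta_k). \tag{5}
$$

*Proof.* Among any $K+1$ cyclically consecutive entries, two come from the same $X_s$. These entries therefore span an arc of length at least $\delta$, which gives $Y_r\in\mathcal X$.

Both sides of Eq. (5) are continuous in the $\theta_k$ and $\boldsymbol p_i$, and separation is not needed for the inequality. We may thus assume that the $\theta_k$ are distinct and that the $\boldsymbol p_i$ are distinct. We may also take $\ell$ to minimize the right side.

If $\ell(k)=i$ and $\ell(l)=j\ne i$, exchanging these labels cannot lower the cost. The common harmonic cancels, leaving

$$
(\boldsymbol p_i-\boldsymbol p_j)^\top\big(\boldsymbol e(\theta_k)-\boldsymbol e(\theta_l)\big)\ge0 .
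$$

Hence a line weakly separates the points labeled $i$ from those labeled $j$. It follows that the labels never occur in the cyclic pattern $i,j,i,j$. Otherwise two chords would cross at a point of the separating line, and both chords would have to lie in that line.

Let $k<k'$ be successive occurrences of a label $i$. Any label that occurs between them has all $K$ of its occurrences there, so $k'-k\equiv1\pmod K$. The $K$ occurrences of $i$ therefore have distinct residues modulo $K$. Thus $\ell$ restricts to a bijection on each $Y_r$, which proves Eq. (5). ∎

A *labeled configuration* $\omega$ is a set $X\in\mathcal X$ with an arbitrary map $\ell:X\to\{1,\dots,N\}$. Let $c(\omega)=\sum_{\theta\in X}c_{\ell(\theta)}(\theta)$, and let $\boldsymbol\nu(\omega)\in\mathbb Z^N$ count the uses of each label. For multipliers $\boldsymbol\alpha\in\mathbb R^N$, define

$$
\mathcal L_\omega(\boldsymbol\alpha)=c(\omega)+\boldsymbol\alpha^\top(\boldsymbol 1-\boldsymbol\nu(\omega)).
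$$

**Lemma 2 (Quartic candidates for the relaxed problem).** *For rational $\boldsymbol\alpha$, a labeled configuration minimizing $\mathcal L_\omega(\boldsymbol\alpha)$ to within $\epsilon$ can be found in time polynomial in the input length, the length of $\boldsymbol\alpha$, and $\log(1/\epsilon)$.*

*Proof.* The task is to minimize $\sum_{\theta\in X}g(\theta)$ over $\mathcal X$, where $g=\min_i(c_i-\alpha_i)$. Let $\Sigma$ consist of $\pi$ and the zeros of those differences $(c_i-\alpha_i)-(c_j-\alpha_j)$ that do not vanish identically. For $1\le r\le N$, put

$$
G_r(\phi)=\sum_{k=0}^{r-1}g(\phi+k\delta),\qquad \Sigma_r=\bigcup_{k=0}^{r-1}(\Sigma-k\delta).
$$

Between consecutive points of $\Sigma_r$, the function $G_r$ is a trigonometric polynomial of degree at most two with rational coefficients. As in Lee et al. (2026), the stationary points of a nonconstant piece solve an equation of degree at most four in $\tan(\phi/2)$. Let $Z_r$ consist of these points and $\Sigma_r$, and put

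$$
Z=\{\phi+k\delta:\ 1\le r\le N,\ \phi\in Z_r,\ 0\le k<r\}.
$$

Since $|\Sigma|=O(N^2)$, the set $Z$ has polynomial size.

We claim that some minimizer is contained in $Z$. Choose a minimizer with the largest number of gaps equal to $\delta$. Since $N\delta<2\pi$, it splits into maximal runs of points spaced exactly $\delta$ apart. A run of $r$ points starting at $\phi$ can move slightly in either direction, so $\phi$ is a local minimizer of $G_r$.

If $\phi\notin Z_r$, the piece of $G_r$ containing $\phi$ is constant. Slide the run until $\phi$ reaches the end of that piece. The run cannot touch another one, since that would give a minimizer with more gaps equal to $\delta$. Treating the runs in turn proves the claim.

The points of $Z$ have algebraic coordinates of degree at most four and polynomial encoding length. Their cyclic order and separation can therefore be decided exactly in polynomial time (Basu et al., 2006). Evaluate all $c_i-\alpha_i$ on $Z$ to accuracy $\epsilon/(2N)$. For each choice of first point, apply dynamic programming over the last point chosen and the number of points chosen. Require every gap, including the closing one, to be at least $\delta$. The best result is within $\epsilon$ of the minimum. ∎

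**Theorem 1 (Polynomial-time phase selection).** *If $h_1=\dots=h_N$, an $\epsilon$-solution of Eq. (4) can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* The proof collects configurations by the ellipsoid method, following the approach of Karmarkar and Karp (1982), and then applies Lemma 1.

Let $M\ge1$ be an integer of polynomial length bounding every $|c_i|$, and let $\mathcal B=[-M,M]^N$. An optimal solution of Eq. (4) has $\boldsymbol\nu=\boldsymbol1$. Hence, at any rational $\bar{\boldsymbol\alpha}$, Lemma 2 returns an $\omega$ with

$$
\mathcal L_\omega(\bar{\boldsymbol\alpha})\le J^\star+\epsilon. \tag{6}
$$

We use the central-cut ellipsoid method in the following form (Grötschel et al., 1988, Theorem 3.2.1). At each of its rational query points, it is given a half-space whose boundary passes through that point. In oracle time polynomial in $N$, $\log M$ and $\log(1/V)$, it produces an ellipsoid of volume less than $V$. This ellipsoid contains all points of $\mathcal B$ that lie in every given half-space.

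Take $V=(\epsilon/2N)^N$. At a query outside $\mathcal B$, give a half-space containing $\mathcal B$. At a query $\bar{\boldsymbol\alpha}\in\mathcal B$, compute and store an $\omega$ satisfying Eq. (6). If $\boldsymbol\nu(\omega)=\boldsymbol1$, then $\omega$ is an $\epsilon$-solution. Otherwise give the half-space

$$
(\boldsymbol1-\boldsymbol\nu(\omega))^\top(\boldsymbol\alpha-\bar{\boldsymbol\alpha})\ge0 .
$$

Let $\Omega$ be the stored family at termination.

Every $\boldsymbol\alpha\in\mathcal B$ lies in a subcube of $\mathcal B$ of side $\epsilon/2N$. By the volume bound, this subcube contains a point $\boldsymbol\alpha'$ outside the half-space of some $\omega\in\Omega$. Equation (6) gives $\mathcal L_\omega(\boldsymbol\alpha')\le J^\star+\epsilon$. Since $\|\boldsymbol1-\boldsymbol\nu(\omega)\|_1\le2N$, we get $\mathcal L_\omega(\boldsymbol\alpha)\le J^\star+2\epsilon$. Linear programming duality now yields

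$$
\min_{\lambda}\Big\{\sum_{\omega\in\Omega}\lambda_\omega c(\omega)+M\Big\|\boldsymbol1-\sum_{\omega\in\Omega}\lambda_\omega\boldsymbol\nu(\omega)\Big\|_1\Big\}
=\max_{\boldsymbol\alpha\in\mathcal B}\min_{\omega\in\Omega}\mathcal L_\omega(\boldsymbol\alpha)\le J^\star+2\epsilon, \tag{7}
$$

where $\lambda$ ranges over probability vectors. Solving this program with each $c(\omega)$ rounded to accuracy $\epsilon/2$ gives a rational $\lambda$ with objective at most $J^\star+3\epsilon$.

Let $K$ be the least common denominator of $\lambda$, and take $K\lambda_\omega$ copies of each $\omega$. All label counts can be made equal to $K$ by changing $\frac K2\|\boldsymbol1-\sum\lambda_\omega\boldsymbol\nu(\omega)\|_1$ labels, each at cost at most $2M$. The resulting total cost is at most $K(J^\star+3\epsilon)$. By Lemma 1, some $Y_r$ satisfies $F(Y_r)\le J^\star+3\epsilon$.

Although $K$ may be exponentially large, the sorted list has at most $N|\Omega|$ distinct values. The set $Y_{r+1}$ differs from $Y_r$ only when $r$ is congruent modulo $K$ to the last index of one of these values. Thus there are at most $N|\Omega|+1$ distinct sets $Y_r$, and they can be computed from the cumulative multiplicities. Solving an assignment problem on each to accuracy $\epsilon$ gives cost at most $J^\star+4\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

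## 4. Complexity Analysis for Two Chaser Types

### 4.1 Construction of the Hard Formations

Fix two types with harmonics $h^{(1)}\ne h^{(2)}$. Implied constants in Sections 4.1 and 4.2 depend only on these types and on $n$ and $\rho$.

After a common function is subtracted from the costs, a chaser can have two equally good phases that are mirror images of each other. The mirror axis depends on the type. The two reflections generate a rotation, which will carry a binary choice around the whole PCO.

**Parameters.** Let $G$ be a loopless multigraph with vertices $1,\dots,v$, none isolated, and edges indexed by $k\in\mathbb Z_m$. Assume that $m$ exceeds a sufficiently large constant. Let $D_{kj}$ be $+1$ and $-1$ at the two ends of edge $k$, and zero otherwise. Put

$$
N=2m(v+2),\qquad \vartheta=\pi/m,\qquad \eta=N^{-3}.
$$

Choose a rational $\tan(\delta/2)$ with $O(\log N)$ bits such that

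$$
\sigma:=\vartheta-(v+2)\delta\in[N^{-16},2N^{-16}].
$$

Then $N\delta=2\pi-2m\sigma\ge\pi$, so $\sin(\delta/2)\ge1/N$.

**Normalization.** Shift the phase origin so that $h^{(1)}-h^{(2)}=-\Lambda\sin(2\phi-\vartheta)$ with $\Lambda>0$. Multiply all costs by $\mu=\sin\vartheta/\Lambda$. Since $\cos^2\phi-\cos^2(\phi-\vartheta)=-\sin\vartheta\sin(2\phi-\vartheta)$, we can define

$$
\psi(\phi):=\mu h^{(1)}(\phi)-\cos^2\phi=\mu h^{(2)}(\phi)-\cos^2(\phi-\vartheta).
$$

This function and its first two derivatives are $O(1)$. By Eq. (3), up to a known additive constant, a type-1 chaser can be given any scaled cost of the form $\psi+\cos^2\phi$ plus a first harmonic. The same holds for type 2 with $\cos^2(\phi-\vartheta)$ in place of $\cos^2\phi$.

**Sites.** The $N$ sites are the phases $\pm\theta_{kj}$, where

$$
\theta_{kj}=2k\vartheta+\sigma/2+(j+\tfrac12)\delta,\qquad k\in\mathbb Z_m,\quad 0\le j\le v+1.
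$$

Fixing $k$ and the sign gives a *block* of $v+2$ sites spaced $\delta$ apart. The $2m$ blocks lie in successive sectors of angle $\vartheta$, with a gap of $\delta+\sigma$ between neighboring blocks. Sites with $1\le j\le v$ are called *inner*.

**Mobile chasers.** For each $k$ and $1\le j\le v$, introduce a type-1 chaser $P_{kj}$ and a type-2 chaser $Q_{kj}$ with scaled costs

$$
\begin{aligned}
P_{kj}:&\quad \psi+U^2-\frac{\eta D_{kj}}{\sin\theta_{kj}}\,U, &\qquad U&=\cos\phi-\cos\theta_{kj},\\
Q_{kj}:&\quad \psi+V^2, & V&=\cos(\phi-\vartheta)-\cos(\theta_{kj}-\vartheta).
\end{aligned} \tag{8}
$$

The zeros of $U$ or $V$ are the two *home sites* of the chaser. They are $\pm\theta_{kj}$ for $P_{kj}$, and $\theta_{kj}$ and $-\theta_{k-1,j}$ for $Q_{kj}$.

**End chasers.** In each block, name the sites $\zeta_0,\dots,\zeta_{v+1}$ in increasing order, and set

$$
H=1+v(1+\max|\psi'|),\qquad f_0=-H,\qquad f_{v+1}=H-\sum_{l=1}^v\psi'(\zeta_l).
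$$

For $l\in\{0,v+1\}$, introduce a type-1 chaser with the single home site $\zeta_l$ and scaled cost

$$
\frac{1-\cos(\phi-\zeta_l)}{\sigma}+\mu\big[h^{(1)}(\phi)-h^{(1)}(\zeta_l)\big]+\big[f_l-\mu h^{(1)\prime}(\zeta_l)\big]\sin(\phi-\zeta_l). \tag{9}
$$

The first term is called the *spring*, and the rest is the *regular part*. The regular part has value zero and slope $f_l$ at $\zeta_l$. For a mobile chaser, the whole cost counts as regular. Every regular part and its first two derivatives are $O(N)$.

There are $N$ chasers in total. Let $E_0$ be the sum of $\psi$ over the inner sites, and let $\operatorname{mc}(G)$ be the size of a maximum cut of $G$.

### 4.2 Lower Bound

**Lemma 3 (Optimal cost of the constructed formation).** *The minimum of the sum of the costs in Eqs. (8) and (9) over separated phases is*

$$
E_0-\tfrac12\sigma\eta^2\big(\operatorname{mc}(G)+O(N^{-4})\big). \tag{10}
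$$

*Proof. Step 1: Home placements encode cuts.* At a home site, a mobile chaser has cost $\psi$. Every other site is at least $\delta$ from both homes. The product formula for a difference of cosines then shows that $|U|$, or $|V|$ respectively, is at least $2\sin^2(\delta/2)\ge2N^{-2}$.

Because $\theta_{kj}$ and $-\theta_{kj}$ are distinct sites, $|\sin\theta_{kj}|\ge1/N$. The coefficient of $U$ in Eq. (8) thus has magnitude at most $N^{-2}$. Consequently,

$$
\text{a mobile chaser at a non-home site costs at least }\psi+2N^{-4}. \tag{11}
$$

A *home placement* is a bijection from chasers to sites that puts every chaser at a home. For fixed $j$, the relation between mobile chasers and their homes is the single cycle

$$
\cdots,\ \theta_{kj},\ P_{kj},\ -\theta_{kj},\ Q_{k+1,j},\ \theta_{k+1,j},\ \cdots .
$$

This cycle has two perfect matchings. Write $\chi_j=1$ if every $P_{kj}$ occupies $\theta_{kj}$, and $\chi_j=0$ if every $P_{kj}$ occupies $-\theta_{kj}$. Home placements thus correspond to vectors $\boldsymbol\chi\in\{0,1\}^v$, and each has cost $E_0$.

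Given $\boldsymbol\chi$ and a block, let $f_l$ be the slope at $\zeta_l$ of the cost of its occupant, and put $s=\sum_{l=0}^{v+1}f_l$. The slope of $P_{kj}$ at $\pm\theta_{kj}$ is $\psi'\pm\eta D_{kj}$. The slope of $Q_{kj}$ at either home is $\psi'$. Since $\sum_jD_{kj}=0$, both blocks with index $k$ have

$$
s=\eta\sum_jD_{kj}\chi_j. \tag{12}
$$

Hence $s^2=\eta^2$ if $\boldsymbol\chi$ cuts edge $k$, and $s=0$ otherwise.

*Step 2: Every optimum is close to a home placement.* Write the cost of an optimal solution as $S+C$, where $S\ge0$ is the sum of the springs and $C$ is the sum of the regular parts. Since $S+C\le E_0$, we have $S=O(N^2)$. The inequality $1-\cos o\ge2o^2/\pi^2$ for $|o|\le\pi$ puts every end chaser within $O(N\sqrt\sigma)=O(N^{-7})$ of its home.

Match one end chaser to its home, and let $o_*$ be its offset from that site. Match the remaining chasers to the remaining sites in cyclic order. In both configurations, all gaps are at least $\delta$, and their excesses over $\delta$ sum to $2m\sigma\le N\sigma$. Every offset therefore differs from $o_*$ by at most $N\sigma$.

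All offsets are thus $O(N^{-7})$, whereas $\delta\ge\pi/N$. Each end chaser is therefore matched to its own home. Moving all chasers to their matched sites changes $C$ by $O(N^{-5})$. If a mobile chaser were matched to a non-home site, Eq. (11) would give

$$
S+C\ge E_0+2N^{-4}-O(N^{-5})>E_0 .
$$

So the matching is a home placement, at which the regular parts sum to $E_0$. It follows that

$$
\frac{2o_*^2}{\pi^2\sigma}\le S\le E_0-C=O\big(N^2(|o_*|+N\sigma)\big).
$$

Hence $o_*$, and with it every offset, is $O(N^2\sigma)$.

*Step 3: Each cut edge saves the same amount.* For offsets of size $O(N^2\sigma)$ from a home placement, Taylor's theorem gives the total cost

$$
E_0+\sum_{\text{blocks}}\Big[\sum_{l=0}^{v+1}f_lo_l+\frac{o_0^2+o_{v+1}^2}{2\sigma}\Big]+O(N^6\sigma^2). \tag{13}
$$

Within a block, separation requires $o_0\le o_1\le\dots\le o_{v+1}$. Summation by parts gives

$$
\sum_{l=0}^{v+1}f_lo_l=\frac s2(o_0+o_{v+1})+\sum_{l=1}^{v+1}\Big(\frac s2-\sum_{i<l}f_i\Big)(o_l-o_{l-1}).
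$$

By the choice of $H$, every coefficient in the last sum is positive. The bracket in Eq. (13) is therefore at least

$$
2\min_o\Big(\frac{so}2+\frac{o^2}{2\sigma}\Big)=-\frac{\sigma s^2}4 .
$$

Equality holds when the whole block is shifted by $-\sigma s/2$. These shifts are feasible simultaneously for any $\boldsymbol\chi$, because $|s|\le1$ and neighboring blocks have spare gap $\sigma$.

By Eq. (12), each cut edge saves $\sigma\eta^2/2$ over its two blocks. The remainder in Eq. (13) is $\sigma\eta^2\,O(N^{12}\sigma)=\sigma\eta^2\,O(N^{-4})$. Together with Step 2, this proves both inequalities in Eq. (10). ∎

ETH states that 3-SAT cannot be solved in time subexponential in the number of variables. Maximum cut on loopless multigraphs is NP-hard, by a reduction of linear size from 3-SAT through not-all-equal satisfiability (Papadimitriou, 1994, Chapter 9). By the sparsification lemma of Impagliazzo et al. (2001), ETH therefore excludes a $2^{o(m)}$ algorithm for maximum cut with $m$ edges.

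**Theorem 2 (Hardness for any two different harmonics).** *Fix two types with $h^{(1)}\ne h^{(2)}$. Consider instances of Eq. (4) in which:*

- *(H1) every chaser has one of these types;*
- *(H2) every input number has $O(\log N)$ bits.*

*It is NP-hard to compute an $N^{-23}$-solution, or to estimate $J^\star$ within $N^{-23}$. Under ETH, neither task can be done in time $2^{o(\sqrt N)}$.*

*Proof.* After the scaling by $\mu$ is undone, the first harmonics in Eqs. (8) and (9) have coefficients $O(1/(\mu\sigma))=O(N^{17})$. Fixed right inverses of the maps $\boldsymbol\xi_0\mapsto\boldsymbol p$ realize them by initial states of magnitude $O(N^{17})$. Rounding these states to precision $N^{-42}$ changes the objective uniformly by $O(N^{-24})$ and gives (H2). The states, $E_0$, and the omitted additive constants can all be computed to the required precision in polynomial time.

In unscaled units, one cut edge in Eq. (10) is worth

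$$
\frac{\sigma\eta^2}{2\mu}\ge\frac\Lambda2N^{-22}.
$$

For large $N$, an estimate of $J^\star$ with error $O(N^{-23})$ therefore determines $\operatorname{mc}(G)$ by rounding. Evaluating the cost of an $N^{-23}$-solution gives such an estimate. This proves NP-hardness. Since $v\le2m$, we have $N=O(m^2)$, which gives the bound under ETH. ∎

In particular, unless P = NP, no polynomial-time procedure can produce a candidate list that always contains an optimal phase vector for such formations. The construction uses initial states that are polynomially large relative to $\rho$. Theorem 2 makes no claim for a bounded ratio or for coarse approximation.

### 4.3 A Nearly Matching Upper Bound

The square root in Theorem 2 reflects a planar structure in optimal solutions. Searching over separators of a diagram associated with an unknown optimum is an idea used by Marx and Pilipczuk (2015) for facility location. The diagram needed here is supplied by the next lemma.

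Assume that the $\boldsymbol p_i$ are distinct, as can be arranged by an arbitrarily small perturbation. A *wedge* is the intersection or union of two open half-planes. Let $\mathcal W$ consist of all sets obtained by taking the chasers of one type whose $\boldsymbol p_i$ lie in a wedge, and then adding or deleting at most three chasers. Half-planes cut out $O(N^2)$ subsets of $N$ points, so $\mathcal W$ can be listed in polynomial time.

**Lemma 4 (Tree structure within one type).** *Suppose that the $r$ chasers of one type are assigned optimally to $r$ distinct phases. There is a tree of maximum degree at most three, with at most $2r$ vertices, drawn without crossings in the disk and having these chasers as its leaves on the boundary. The set of leaves on either side of each edge belongs to $\mathcal W$.*

*Proof.* The case $r\le2$ is immediate. Otherwise, number the chasers in cyclic order and write $\boldsymbol e_i=\boldsymbol e(\phi_i)$. Duality for the assignment problem gives prices $\beta_k$ such that

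$$
\boldsymbol p_i^\top\boldsymbol e_i-\beta_i\ge\boldsymbol p_i^\top\boldsymbol e_k-\beta_k\qquad\text{for all }i,k.
$$

Project the lower convex hull of the points $(\boldsymbol e_k,\beta_k)$ to the plane, and refine it to a triangulation of the polygon $\boldsymbol e_1\cdots\boldsymbol e_r$.

For a side or diagonal $ab$, let $\boldsymbol z$ be the gradient of a supporting plane through its two lifted ends. Then $\beta_i-\beta_k\ge\boldsymbol z^\top(\boldsymbol e_i-\boldsymbol e_k)$ for all $i$ and $k\in\{a,b\}$. Hence

$$
(\boldsymbol p_i-\boldsymbol z)^\top\boldsymbol e_i\ge(\boldsymbol p_i-\boldsymbol z)^\top\boldsymbol e_k,\qquad k\in\{a,b\}.
$$

Suppose $i\ne a,b$ and $\boldsymbol p_i\ne\boldsymbol z$. Then $(\boldsymbol p_i-\boldsymbol z)^\top\boldsymbol e(\phi)$ has a local maximum on the open arc between $\boldsymbol e_a$ and $\boldsymbol e_b$ that contains $\boldsymbol e_i$. Its only local maximum is in the direction of $\boldsymbol p_i-\boldsymbol z$. The chasers on either arc are therefore exactly those whose $\boldsymbol p_i$ lie in the wedge with apex $\boldsymbol z$ spanned by that arc. The only possible exceptions are $a$, $b$, and one chaser with $\boldsymbol p_i=\boldsymbol z$.

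Take the dual tree of the triangulation, and join chaser $k$ to the triangle containing the side $(k,k+1)$. Deleting the edge associated with $ab$ divides the leaves into the cyclic intervals $\{a,\dots,b-1\}$ and $\{b,\dots,a-1\}$. Both belong to $\mathcal W$. ∎

**Theorem 3 (Subexponential algorithm for two types).** *Suppose that there are at most two types and that $|c_i'|\le L$ for all $i$, with $L\ge1$. An $\epsilon$-solution can be computed in time $(N+L/\epsilon)^{O(\sqrt N)}$ times a polynomial in the input length. For the instances and accuracy of Theorem 2, the time is $2^{O(\sqrt N\log N)}$.*

*Proof.* Choose a set $Z_0$ of $O(NL/\epsilon)$ rational points on the circle with gaps at most $\epsilon/(NL)$. Put $Z=Z_0+\{0,\delta,\dots,(N-1)\delta\}$.

Starting from an optimum, decrease all phases at unit speed. Stop a chaser when it reaches $Z_0$ or is exactly $\delta$ ahead of a stopped chaser. This preserves separation, ends in $Z$, and increases the cost by at most $\epsilon$. It thus suffices to find an optimum with phases in $Z$.

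Consider such an optimum. Join its chasers in a cycle according to phase. Draw the tree of Lemma 4 for one type inside the cycle, and the tree for the other type outside. The resulting graph is planar, has at most $2N$ vertices, and has maximum degree at most three.

Every planar graph with $k$ vertices has a separator of size $O(\sqrt k)$ that leaves two mutually nonadjacent parts of size at most $2k/3$ (Lipton and Tarjan, 1979). List the separator first, and then list the two parts recursively. Summing a geometric series shows that $O(\sqrt N)$ edges leave any prefix of this ordering.

Let $A$ be the set of chasers in a prefix. Because $O(\sqrt N)$ cycle edges are cut, $A$ consists of $O(\sqrt N)$ cyclic intervals of chasers. Next, root each tree. A leaf and the root are on different sides of the prefix exactly when the path between them has an odd number of cut edges. By Lemma 4, $A$ is therefore a symmetric difference of $O(\sqrt N)$ members of $\mathcal W$. Here we use that each complete type class also belongs to $\mathcal W$.

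Form a directed graph whose states are pairs $(A,I)$. The set $A$ is any symmetric difference of $O(\sqrt N)$ members of $\mathcal W$. The set $I$ is the whole circle or a union of $O(\sqrt N)$ closed arcs with ends in $Z$. Allow a transition

$$
(A,I)\longrightarrow(A\cup\{i\},I')
$$

of cost $c_i(\phi)$ whenever $i\notin A$, the phase $\phi\in Z$ is at distance at least $\delta$ from $I$, and $I'\supseteq I\cup\{\phi\}$.

Every path from $(\emptyset,\emptyset)$ that places all chasers gives a separated solution. Conversely, the ordering above represents the optimum as such a path, with $I$ the union of the arcs spanned by the cyclic intervals of $A$. A shortest path therefore gives an optimum over $Z$. The number of states is $(N|Z|)^{O(\sqrt N)}$, as required. ∎

### 4.4 Dependence on the Arrival Time

Put $T=nt_f$. Appendix A shows that

$$
h(\phi)=\frac{wn^3\rho^2}{16}\,\kappa(T)\cos(2\phi+T),\qquad
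\kappa(T)=\frac1{g_2}-\frac1{g_1}-\frac{16\sin T}{T^2-\sin^2T}, \tag{14}
$$

where $g_1$ and $g_2$ are the positive functions

$$
g_1=\frac{5T+3\sin T}2-\frac{16\sin^2(T/2)}T,\qquad
g_2=\frac{5T-3\sin T}2-\frac{\big(16\sin\frac T2-6T\cos\frac T2\big)^2}{4T+\frac34T^3}.
$$

**Corollary 1 (Dichotomy for a common arrival time).** *Suppose that all chasers arrive at the same fixed time $t_f$.*

1. *If $\kappa(nt_f)\ne0$, Theorem 2 applies to any two distinct fixed weights.*
2. *If $\kappa(nt_f)=0$, Theorem 1 applies to arbitrary weights.*

*The positive zeros of $\kappa$ are isolated, and there is a zero $T_k=k\pi+O(1/k)$ for every sufficiently large integer $k$.*

*Proof.* The two cases follow from Eq. (14). As $T\to\infty$, we have $g_1-g_2=3\sin T+O(1/T)$ and $g_1g_2=25T^2/4+O(1)$. Therefore

$$
T^2\kappa(T)=-\tfrac{388}{25}\sin T+O(1/T).
$$

The function $\kappa$ is analytic on $(0,\infty)$ and not identically zero, so its zeros are isolated. The expansion gives a sign change within $O(1/k)$ of each large $k\pi$. ∎

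## 5. Implementation Summary and Numerical Values

For a given formation, the results lead to the following procedure.

1. *Classification.* Evaluate Eq. (14) for each type.
2. *Common harmonic.* Generate configurations with Lemma 2, solve Eq. (7), sort the resulting phases, and take the best assignment.
3. *Two different harmonics.* For two types, use the shortest-path algorithm of Theorem 3.
4. *Execution.* Give each chaser its fixed-endpoint minimum-energy input for the selected phase.

The example of Lee et al. (2026) has $n=1.1068\times10^{-3}$ rad/s and $t_f=3600$ s. Direct evaluation gives $T\approx3.984$, $g_1\approx5.498$, $g_2\approx1.703$ and $\kappa\approx1.185$. At that arrival time, equal weights give a tractable problem and any two distinct weights give a hard one. As a check, the Gramian of Appendix A reproduces their cost of $4.22\times10^{-4}\ \mathrm{m^2/s^3}$ at their reported phase of $49.29^\circ$.

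Also, $\kappa(2\pi)\approx0.048$ and $\kappa(6.4)\approx-0.002$. There is thus an arrival time within two percent of one orbital period at which arbitrary weights are tractable.

## 6. Conclusion

For CW transfers with separation imposed on the final PCO, the quartic method for one chaser extends to a polynomial-time global algorithm whenever the weighted costs share their second harmonic. Unless P = NP, it extends to no other collection of types. For two types, polynomially bounded data and inverse-polynomial accuracy, the lower bound under ETH is tight up to a logarithmic factor in the exponent. Suitable arrival times remove the obstruction caused by unequal weights. Separation during the transfer, thrust limits, and hardness for initial states within a constant multiple of $\rho$ remain to be studied.

## Appendix A. Derivation of the Second Harmonic

Use the time $\tau=nt-T/2\in[-T/2,T/2]$ and divide the inputs by $n^2$. The physical energy is $n^3$ times the energy in these units. The free motions of Eq. (1) are

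$$
\begin{aligned}
x&=\gamma_1-\gamma_2\cos\tau-\gamma_4\sin\tau,\\
y&=\gamma_3-\tfrac32\gamma_1\tau+2\gamma_2\sin\tau-2\gamma_4\cos\tau,\\
z&=\gamma_5\cos\tau+\gamma_6\sin\tau.
\end{aligned}
$$

Variation of constants gives

$$
\begin{aligned}
\gamma_1'&=2u_y, & \gamma_2'&=u_x\sin\tau+2u_y\cos\tau, & \gamma_5'&=-u_z\sin\tau,\\
\gamma_3'&=-2u_x+3\tau u_y, & \gamma_4'&=-u_x\cos\tau+2u_y\sin\tau, & \gamma_6'&=u_z\cos\tau.
\end{aligned}
$$

By parity, the Gramian $W$ of this system is block diagonal. Its blocks for $(\gamma_1,\gamma_2)$ and $(\gamma_3,\gamma_4)$ are

$$
\begin{bmatrix}4T&8\sin\frac T2\\ 8\sin\frac T2&\frac{5T+3\sin T}2\end{bmatrix},\qquad
\begin{bmatrix}4T+\frac34T^3&16\sin\frac T2-6T\cos\frac T2\\ 16\sin\frac T2-6T\cos\frac T2&\frac{5T-3\sin T}2\end{bmatrix}.
$$

The entries for $\gamma_5$ and $\gamma_6$ are $(T-\sin T)/2$ and $(T+\sin T)/2$. The functions $g_1,g_2$ are the Schur complements of the upper-left entries of the two blocks. They are positive by controllability.

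Since $h$ does not depend on the initial state, take $\boldsymbol\xi_0=\boldsymbol0$. With $\theta=\phi+T/2$, the PCO has

$$
\boldsymbol\gamma=\rho\,[0,\ -\tfrac12\sin\theta,\ 0,\ -\tfrac12\cos\theta,\ \sin\theta,\ \cos\theta]^\top .
$$

Hence

$$
J=\frac{n^3}2\boldsymbol\gamma^\top W^{-1}\boldsymbol\gamma
=\frac{n^3\rho^2}8\left[\Big(\frac1{g_1}+\frac8{T-\sin T}\Big)\sin^2\theta+\Big(\frac1{g_2}+\frac8{T+\sin T}\Big)\cos^2\theta\right].
$$

Extracting the coefficient of $\cos2\theta$ gives Eq. (14).

## Appendix B. Application to Unit-Job Scheduling

**Corollary 2 (Weighted squared deviation from due dates).** *Consider $N$ nonpreemptive unit-length jobs on one machine, with nonnegative real start times, rational due dates $d_j$ and positive rational weights $w_j$. Completion times $C_j$ minimizing $\sum_jw_j(C_j-d_j)^2$ can be found exactly in polynomial time.*

*Proof.* A maximal run of jobs that all finish after $\max(1,\max_jd_j)$ can be improved by moving it earlier. Optimal completion times therefore lie in $[1,\bar C]$, where $\bar C=N+\max(1,\max_jd_j)$.

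Each cost is an affine function of the point $(C,C^2)$ on a parabola. Crossing chords of a parabola cannot be weakly separated by a line, so the proof of Lemma 1 applies on this interval with $\delta=1$. Lemma 2 applies with $1$ and $\bar C$ replacing $\pi$ in $\Sigma$, because a run touching an end of the interval then starts in $\Sigma_r$. The proof of Theorem 1 thus gives an $\epsilon$-optimal schedule in time polynomial in the input length and $\log(1/\epsilon)$.

In the optimum for a fixed job order, each maximal run either starts at time zero or sits at the minimizer of a rational quadratic. The optimal value for that order is therefore a rational of polynomial length, uniformly over all orders. Distinct such values differ by at least $2^{-b}$ for a known polynomial bound $b$.

Taking $\epsilon<2^{-b}$ identifies an optimal order. What remains is a rational convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979). ∎
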